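# On recovering representation-aware clusters when the representation graph is hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the representation-aware stochastic block model of Gupta and Dukkipati, a similarity graph on $N$ nodes is generated from $K$ planted clusters and a $d$-regular representation graph $\mathcal R$. Every node has equally many $\mathcal R$-neighbors in each cluster. Existing algorithms read all of $\mathcal R$, although it encodes sensitive information. We ask whether it has to be seen at all. For fixed $K$, fixed ratios between the edge probabilities and diverging average degree, we determine the answer except at finitely many values of $d/N$. Outside an explicit window of values, the clusters can be recovered in polynomial time without $\mathcal R$. Inside it, no algorithm recovers them for every $\mathcal R$. The window shrinks abruptly once the average degree is much larger than $\sqrt N$, because individual-level fairness then leaves a detectable trace in the variance of the degrees. For every $d$, it suffices that $K-1$ individuals from distinct clusters disclose their representatives.

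## 1 Introduction

Fair clustering methods normally receive the information with respect to which they must be fair. For population-level constraints, this is a list of protected groups (Chierichetti et al., 2017; Kleindessner et al., 2019). Gupta and Dukkipati (2022a,b) replace the groups by a *representation graph* $\mathcal R$ and require each individual's representatives to be spread proportionally over the clusters. They introduce a block model, the $\mathcal R$-SBM, in which both the clusters and $\mathcal R$ influence an observed *similarity graph* $\mathcal G$. They then prove the consistency of spectral algorithms that use the null space of $\mathcal R$. We study the same model when $\mathcal R$ is withheld.

### 1.1 Problem setting and applications

One motivation for representation graphs is that they keep sensitive attributes away from the algorithm. However, a list of the people who represent you is itself sensitive, and collecting it from everyone is expensive. It is therefore useful to know when $\mathcal G$ alone determines the fair clusters. The obstacle is that $\mathcal R$ may create a decoy partition.

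**Example 1.1.** Take $K=2$ and edge probabilities $(p,q,r,s)=\nu\,(0.4,0.3,0.2,0.1)$, in the notation of Section 2. Arrange the nodes in four equal cells on a $2\times2$ grid whose rows are the clusters. Let $\mathcal R$ be regular of density $x$ between the two cells of a row, and of density $y$ between the two cells of a column. If $y=x+1/2$, rows and columns have the same edge densities in $\mathcal G$. This can be arranged when $d/N\in[1/4,3/4]$.

Regularity also lowers the variance of the degrees, by amounts proportional to $\nu^2Nx(1-x)$ and $\nu^2Ny(1-y)$. These agree only when $(x,y)=(1/4,3/4)$, which requires $d/N\in[3/8,5/8]$. A squared centered degree fluctuates on the scale $\nu N$. After averaging over $N$ nodes, a mismatch should therefore be visible when $\nu\sqrt N\to\infty$. Our theorems confirm that these two intervals are the exact windows.

### 1.2 Contributions and results

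We make three contributions.

First, we give two polynomial-time algorithms that never see $\mathcal R$. The first is consistent outside an explicit *sparse window* of values of $d/N$. When the average degree is much larger than $\sqrt N$, the second is consistent outside a strictly smaller *dense window* (Theorem 4.1).

Second, we prove matching lower bounds for every $K$, including at the critical degree $\Theta(\sqrt N)$ (Theorem 4.2). They rest on a formula, accurate to a constant factor, for the likelihood of a random regular bipartite graph observed through noise.

Third, we show that $K-1$ rows of the adjacency matrix of $\mathcal R$ always suffice (Theorem 4.3). With two clusters, the number of individuals who must disclose their representatives is thus zero outside the window and one in its interior.

### 1.3 Related results

The closest results are those of Gupta and Dukkipati (2022a,b), which extend Kleindessner et al. (2019). They need all of $\mathcal R$, a rank condition, and at least logarithmic average degree. They allow growing $K$ and varying probability ratios, which we do not. We know of no earlier recovery threshold for this model with $\mathcal R$ hidden.

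A hidden $\mathcal R$ acts as an adversary. Semirandom block models allow changes that favor the planted clusters (Feige and Kilian, 2001; Moitra et al., 2016; Bhaskara et al., 2024), and robust algorithms tolerate a small corrupted part of the graph (Liu and Moitra, 2022). Here $\mathcal R$ adds a constant fraction of the cross-cluster edges at every node, so neither kind of guarantee gives consistency. Brito et al. (2016) exploit exact regularity of the *observed* graph, whereas our regular graph is latent.

Several of our tools are borrowed. Searching a low-dimensional eigenspace is the subspace enumeration of Kolla (2011) and Arora et al. (2015). Selecting from a list with a little trusted data follows Charikar et al. (2017). Sample splitting followed by voting is standard (Lei and Zhu, 2017). The degree variance is a classical statistic (Snijders, 1981), and unusually even degrees have been used to detect planted matchings (Wee and Mao, 2025; Villani and Yang, 2026). Lemma 4.4 follows the Fourier method of McKay and Wormald (1990) and Barvinok and Hartigan (2013). We prove it because we need general Bernoulli means rather than maximum-entropy ones.

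## 2 Notation and preliminaries

The node set is $[N]$. For a matrix $B$, write $B(X,Y)=\sum_{i\in X,j\in Y}B_{ij}$, and let $\|B\|$ be its operator norm. For labelings $\pi,\tau:[N]\to[K]$, let $M(\pi,\tau)$ be the fraction of nodes on which they differ, minimized over permutations of the labels. We denote the classes of $\pi$ by $\mathcal C_a$ and those of $\tau$ by $\mathcal D_b$. "W.h.p." means with probability $1-o(1)$.

### 2.1 The $\mathcal R$-SBM

Let $R$ and $A$ be the adjacency matrices of $\mathcal R$ and $\mathcal G$. We keep the regularity assumption of Gupta and Dukkipati.

**Assumption 2.1.** Each $\mathcal C_a$ has $N/K$ nodes. The binary matrix $R$ is symmetric with unit diagonal, and $R(i,\mathcal C_a)=d/K$ for all $i,a$. We call such a pair $(\pi,R)$ *admissible*.

The graph $\mathcal G$ has no loops. Its edges are independent, with probabilities $P_{ij}$ as follows.

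| | $R_{ij}=1$ | $R_{ij}=0$ |
|---|---|---|
| $\pi(i)=\pi(j)$ | $p$ | $r$ |
| $\pi(i)\ne\pi(j)$ | $q$ | $s$ |

We set $P_{ii}=p$.

**Assumption 2.2.** The numbers $K\ge2$ and $1>p_0>q_0>r_0>s_0>0$ are fixed, and $(p,q,r,s)=\nu(p_0,q_0,r_0,s_0)$ with $\nu=\nu_N\le1$. Moreover, $N\nu\to\infty$ and $d/N\to\delta\in[0,1]$.

The average degree is thus of order $N\nu$. Algorithms know $K,d,p,q,r,s$, and implied constants may depend on the fixed parameters. An algorithm is *weakly consistent* if, for every sequence of admissible pairs, its output satisfies $M(\pi,\hat\pi)=o(1)$ w.h.p.

Put $\mu_+=r+(p-r)d/N$ and $\mu_-=s+(q-s)d/N$. Then
$$
P(i,\mathcal C_a)=\begin{cases}\mu_+N/K&i\in\mathcal C_a,\\ \mu_-N/K&i\notin\mathcal C_a,\end{cases}
\qquad \mu_+-\mu_-\ge c_0\nu, \tag{1}
$$
where $c_0=\min\{p_0-q_0,\,r_0-s_0\}$.

### 2.2 Two known results

**Fact 2.1** (Le et al., 2017, Theorem 2.1 and Remark 2.2). Let an $n$-node graph have independent edges with probabilities at most $p$, where $np\to\infty$. Obtain $A'$ by deleting all edges at nodes of degree above $2np$. Then $\|A'-\mathbb EA\|=O(\sqrt{np})$ w.h.p.

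**Fact 2.2** (Chatterjee, 2009, Theorem 2.2). Let $H$ be a polynomial in a standard Gaussian vector, with variance $\sigma^2>0$. Its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,\sigma^{-2}\,(\mathbb E\|\nabla H\|^4)^{1/4}(\mathbb E\|\nabla^2H\|^4)^{1/4}.$$

## 3 Ambiguity windows and representation-blind clustering

### 3.1 Ambiguity windows

For $w\in[r_0,q_0]$, define
$$x(w)=\frac{w-r_0}{p_0-r_0},\qquad y(w)=\frac{w-s_0}{q_0-s_0}.$$
These are the densities of $\mathcal R$ that produce edge density $\nu w$ inside a cluster and between clusters, respectively. They satisfy $0\le x(w)\le y(w)\le1$. For $2\le k\le K$, let
$$
I_k(w)=\left[\frac{\max\{(k-1)x(w),\,y(w)\}}{k},\ \frac{1+(k-1)x(w)}{k}\right].
$$
The two endpoints are distinct, continuous and increasing in $w$. Hence
$$
J_k:=\bigcup_{w\in[r_0,q_0]}I_k(w)=\left[\frac{r_0-s_0}{k(q_0-s_0)},\ 1-\frac{(k-1)(p_0-q_0)}{k(p_0-r_0)}\right],
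$$
and every interior point of $J_k$ is interior to some $I_k(w)$ with $r_0<w<q_0$.

The equation
$$(w-r_0)(p_0-w)=(w-s_0)(q_0-w) \tag{2}$$
has the unique solution
$$w_*=\frac{p_0r_0-q_0s_0}{p_0+r_0-q_0-s_0}.$$
Comparing the two sides of (2) at $r_0$ and at $q_0$ shows that $r_0<w_*<q_0$.

**Definition 3.1.** The sparse and dense windows are
$$\mathcal W_{\rm sparse}=\bigcup_{k=2}^KJ_k,\qquad \mathcal W_{\rm dense}=\bigcup_{k=2}^KI_k(w_*).$$

### 3.2 Selection by mean degrees (BlindMean)

Both algorithms start from a short list of labelings.

**Algorithm 1: Candidates$(U,\zeta)$.** The input is a set $U$ of $n$ nodes and a precision $0<\zeta<1/2$.

1. Trim the graph induced on $U$ as in Fact 2.1, obtaining $A'$.
2. Put $\lambda=(\mu_+-\mu_-)n/K$. Let $\mathcal U$ be the span of the eigenvectors of $A'$ with eigenvalue at least $\lambda/2$. If $\dim\mathcal U>(4np/\lambda)^2$, return an empty list.
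3. Take a $\zeta\sqrt n$-net of size $\zeta^{-O(1)}$ of the ball of radius $\sqrt n$ in $\mathcal U$.
4. For every $K$-tuple $(f_1,\dots,f_K)$ of net points, list the labeling $i\mapsto\arg\max_a f_a(i)$.

Ties are broken arbitrarily. An algorithm whose list is empty returns an arbitrary labeling.

**Algorithm 2: BlindMean.** Run Candidates$([N],1/\ln(N\nu))$. Return the listed $\tau$ that minimizes
$$
\Phi(\tau)=N\nu\sum_b\Big||\mathcal D_b|-\frac NK\Big|+\sum_i\Big|A'(i,\mathcal D_{\tau(i)})-\frac{\mu_+N}K\Big|.
$$

### 3.3 Selection by degree variances (BlindVar)

Let $\tau$ label a set $T\subseteq[N]$. For $i\in T$, let $\Gamma_i^+$ contain the other nodes of its class, and let $\Gamma_i^-$ contain the nodes of the remaining classes. Define
$$h_+(t)=(1-p-r)t+pr,\qquad h_-(t)=(1-q-s)t+qs,$$
$$
Z_i^\pm(\tau)=\Big(\sum_{j\in\Gamma_i^\pm}(A_{ij}-\mu_\pm)\Big)^2-\sum_{j\in\Gamma_i^\pm}h_\pm(A_{ij}).
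$$
The function $h_+$ agrees with $t(1-t)$ at $r$ and $p$. So, for a pair inside a true cluster, $h_+(A_{ij})$ is an unbiased estimate of $\operatorname{Var}A_{ij}$ *whatever the value of $R_{ij}$*. The function $h_-$ does the same between clusters.

**Algorithm 3: BlindVar.**

1. Put each node in $S$ independently with probability $1/\ln N$. Let $T=[N]\setminus S$.
2. Run Candidates$(S,\zeta)$ with $\zeta^2=c_0/(8K^2)$.
3. Convert each candidate into a labeling of $T$, giving each node the label most common among its neighbors in $S$. Discard labelings with a class smaller than $N/K-|S|$. Call the resulting list $\mathcal L$.
4. For $\tau\in\mathcal L$, let $\Psi(\tau)=\max\sum_{i\in X}Z_i^\pm(\tau)$. The maximum is over both signs and all intersections $X$ of a class of $\tau$ with a class of a member of $\mathcal L$.
5. Return a minimizer of $\Psi$, extended arbitrarily to $S$.

### 3.4 Comments on the proposed algorithms

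Each algorithm uses one eigendecomposition and $N^2(\ln N)^{O(1)}$ further operations. The constants and the exponent of the logarithm grow with $K$ and $1/c_0$. The algorithms are designed to reach the thresholds, and we make no claim about their practical speed.

## 4 Analysis

Assumptions 2.1 and 2.2 hold throughout.

### 4.1 Consistency results

**Theorem 4.1 (Recovery without $\mathcal R$).**

(a) If $\delta\notin\mathcal W_{\rm sparse}$, BlindMean is weakly consistent.

(b) If $\nu\sqrt N\to\infty$ and $\delta\notin\mathcal W_{\rm dense}$, BlindVar is weakly consistent.

**Theorem 4.2 (Lower bound).** Let $N\to\infty$ through multiples of $2K\cdot K!$. Suppose that, for some $2\le k\le K$, either

(a) $\nu=O(N^{-1/2})$ and $\delta$ is interior to $J_k$, or

(b) $\delta$ is interior to $I_k(w_*)$.

There is $c>0$ such that, for all large $N$ and every estimator $\hat\pi(\mathcal G)$, some admissible pair satisfies
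$$\Pr\Big(M(\pi,\hat\pi)\ge\frac{k-1}{2K}\Big)\ge c.$$
This remains true if all nodes of $K-k$ clusters disclose their rows of $R$.

**Theorem 4.3 (Recovery from few disclosures).** Let $Y$ be a set of boundedly many nodes, chosen independently of $\mathcal G$, that meets at least $K-1$ clusters. For every $\delta$, there is a weakly consistent polynomial-time algorithm that reads only $\mathcal G$ and the rows of $R$ indexed by $Y$.

**Corollary 4.1 (Exact recovery).** If $N\nu/\ln N\to\infty$, then $\lceil\ln N\rceil$ rounds of plurality voting among neighbors turn the outputs in Theorems 4.1 and 4.3 into the exact clusters w.h.p.

### 4.2 Discussion

Apart from the endpoints of the intervals, Theorems 4.1 and 4.2 give a complete classification.

| Average degree | Weak consistency without $\mathcal R$ is possible exactly when |
|---|---|
| diverging and $O(\sqrt N)$ | $\delta\notin\mathcal W_{\rm sparse}$ |
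| much larger than $\sqrt N$ | $\delta\notin\mathcal W_{\rm dense}$ |

Polynomial-time algorithms attain both thresholds. The case $k=2$ of Theorem 4.2 also shows that "$K-1$ clusters" in Theorem 4.3 cannot in general be reduced.

*Remark.* The transition at $\sqrt N$ comes from the precision of the fairness constraint. Suppose that each $R(i,\mathcal C_a)$ may differ from $d/K$ by $\sqrt N\ln N$. Theorem 4.1(a) survives, since its proof tolerates errors $o(N)$. The random blocks in the proof of Theorem 4.2 may now have independent entries with means $x(w)$ and $y(w)$. The relaxed constraint then holds w.h.p., and the two laws of $\mathcal G$ coincide. So the sparse window becomes the answer at every density.

### 4.3 Proof of Theorems 4.1–4.3

The argument has three steps.

1. The candidate list contains an almost correct labeling (Lemma 4.1).
2. Outside the windows, only almost correct labelings pass the degree tests (Lemmas 4.2 and 4.3).
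3. Inside the windows, two different partitions generate overlapping laws (Lemmas 4.4 and 4.5).

The lemmas are proved in the supplement.

**Lemma 4.1.** Let $U$ be independent of $A$, with $n=|U|$ and $n\nu\to\infty$. Suppose that $P(i,\mathcal C_a\cap U)=\frac nNP(i,\mathcal C_a)+o(n\nu)$, uniformly in $i,a$. Then Candidates$(U,\zeta)$ lists $\zeta^{-O(1)}$ labelings. W.h.p. one of them differs from $\pi$ on at most $2K(\zeta+o(1))^2n$ nodes.

**Lemma 4.2.** Let $\tau$ be a sequence of labelings with class sizes $N/K+o(N)$. Suppose that every cell $X=\mathcal C_a\cap\mathcal D_b$ satisfies
$$P(X,\mathcal D_b\setminus X)=P(X,\mathcal C_a\setminus X)+o(\nu N^2). \tag{3}$$
If $\delta\notin\mathcal W_{\rm sparse}$, then $M(\pi,\tau)\to0$. The same conclusion holds for $\delta\notin\mathcal W_{\rm dense}$ if every cell also satisfies
$$P(X,\mathcal C_a\setminus X)=\nu w_*|X||\mathcal C_a\setminus X|+o(\nu N^2). \tag{4}$$

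#### 4.3.1 Proof of Theorem 4.1

*Part (a).* Define $\Phi_P$ by replacing $A'$ with $P$ in $\Phi$. By Cauchy–Schwarz and Fact 2.1, w.h.p. all $\tau$ satisfy
$$|\Phi(\tau)-\Phi_P(\tau)|\le N\|A'-P\|=o(\nu N^2).$$
By (1), $\Phi_P(\pi)=0$. Changing one label changes $\Phi_P$ by $O(\nu N)$. Lemma 4.1 therefore provides a candidate with score $o(\nu N^2)$, so the selected $\tau$ has $\Phi_P(\tau)=o(\nu N^2)$.

Its classes have size $N/K+o(N)$, and each cell satisfies
$$P(X,\mathcal D_b)=|X|\mu_+N/K+o(\nu N^2)=P(X,\mathcal C_a)+o(\nu N^2). \tag{5}$$
Subtracting $P(X,X)$ gives (3), and Lemma 4.2 applies.

*Part (b).* Define the affine function
$$\psi(t)=(t-r)(p-t)-(t-s)(q-t)=(p+r-q-s)(t-\nu w_*).$$

**Lemma 4.3.** Fix a labeling $\tau$ of $T$ and a set $X\subseteq T$. Put $b_i^\pm=\sum_{j\in\Gamma_i^\pm}(P_{ij}-\mu_\pm)$ and $B^\pm=\sum_{i\in X}(b_i^\pm)^2$. Let $\mathcal P^\pm$ consist of the pairs $(i,j)$ with $i\in X$ and $j\in\Gamma_i^\pm$ that share a class in exactly one of $\pi$ and $\tau$. If $\nu\sqrt N\to\infty$, then w.h.p.
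$$\sum_{i\in X}Z_i^\pm(\tau)=B^\pm\pm\sum_{(i,j)\in\mathcal P^\pm}\psi(P_{ij})+o(B^\pm+\nu^2N^2).$$

We first show that $\pi|_T\in\mathcal L$ w.h.p. By Hoeffding's inequality, w.h.p. $|S|\sim N/\ln N$ and $S$ satisfies the hypothesis of Lemma 4.1. Consider the candidate supplied by that lemma. The expected vote of a node in $T$ for its true label exceeds every other expected vote by at least
$$\big(c_0/K-4K\zeta^2-o(1)\big)\nu|S|=\big(c_0/(2K)-o(1)\big)\nu|S|.$$
The edges used for voting are independent of the candidate, and $\nu|S|/\ln N\to\infty$. Bernstein's inequality and a union bound show that all nodes of $T$ are labeled correctly. This labeling is not discarded.

The list $\mathcal L$ has bounded size and, given $S$, is independent of the edges inside $T$. Lemma 4.3 therefore applies simultaneously to all sums in Step 4.

For $\tau=\pi|_T$, the sets $\mathcal P^\pm$ are empty. By (1),
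$$b_i^+=-(p-\mu_+)-\sum_{j\in S\cap\mathcal C_{\pi(i)}}(P_{ij}-\mu_+),\qquad b_i^-=-\sum_{j\in S\setminus\mathcal C_{\pi(i)}}(P_{ij}-\mu_-).$$
For each $i\in[N]$, these sums over the random set $S$ have mean zero and variance at most $\nu^2N/\ln N$. Markov's inequality gives $B^\pm=o(\nu^2N^2)$ for all $X$, w.h.p. Hence $\Psi(\pi|_T)\le o(\nu^2N^2)$.

The selected $\tau$ obeys the same bound. Every cell $X=\mathcal C_a\cap\mathcal D_b$ appears in its score, so
$$
\begin{aligned}
(1-o(1))B^++\sum_{X\times(\mathcal D_b\setminus X)}\psi(P_{ij})&\le o(\nu^2N^2),\\
(1-o(1))B^--\sum_{X\times(\mathcal C_a\setminus X)}\psi(P_{ij})&\le o(\nu^2N^2).
\end{aligned} \tag{6}
$$
Including the nodes of $S$ in the second sum costs only $o(\nu^2N^2)$, because $\psi(P_{ij})=O(\nu^2)$.

The first inequality gives $B^+=O(\nu^2N^2)$, hence $\sum_{i\in X}|b_i^+|=O(\nu N^{3/2})$. The class sizes are $N/K+o(N)$, so (5) and (3) follow.

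Since $\psi$ is affine with slope of order $\nu$, (3) shows that the two sums in (6) differ by $o(\nu^2N^2)$. They enter (6) with opposite signs, so both are $o(\nu^2N^2)$. This is (4). Labeling $S$ preserves (3) and (4), and Lemma 4.2 completes the proof. ∎

#### 4.3.2 Proof of Theorem 4.2

A *line* of a matrix is a row or a column. The first lemma is used to prove the second.

**Lemma 4.4.** Let an $n\times n$ matrix have independent Bernoulli entries with means bounded away from $0$ and $1$. Let the sum of line $\ell$ have mean $t+e_\ell$ and variance $V_\ell$, where $t$ is an integer and $\sum_\ell e_\ell^2=O(n)$. Then
$$\Pr(\text{all line sums equal }t)\asymp n\prod_\ell(2\pi V_\ell)^{-1/2}.$$

Fix $0<w_-<w<w_+<1$. Put $\rho=(w-w_-)/(w_+-w_-)$, and let $t=\rho n+O(1)$ be an integer. Draw a uniform $n\times n$ binary matrix with all line sums $t$. Independently replace each $1$ by a Bernoulli$(\nu w_+)$ variable and each $0$ by a Bernoulli$(\nu w_-)$ variable. Let $\mathbb P_{w_-,w_+}$ be the law of the resulting matrix $G$.

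Write $\omega=\nu w$, and let $\mathbb Q$ be the law with independent Bernoulli$(\omega)$ entries. Let $\Delta_\ell$ be the sum of line $\ell$ of $G$ minus $n\omega$. Define
$$\chi(G)=\frac{\sum_\ell\Delta_\ell^2}{n\omega(1-\omega)},\qquad \eta=\frac{\nu^2(w-w_-)(w_+-w)}{\omega(1-\omega)}.$$

**Lemma 4.5.** For each fixed $L\ge1$, there is a set $\mathcal E_L$, depending only on $n,\omega,L$, with $\mathbb P_{w_-,w_+}(\mathcal E_L)\ge1-O(1/L)$. Uniformly for $G\in\mathcal E_L$,
$$\ln\frac{\mathbb P_{w_-,w_+}(G)}{\mathbb Q(G)}=-n\ln(1-\eta)-\frac{\eta\,\chi(G)}{2(1-\eta)}+O_L(1). \tag{7}$$

*Coupling one block.* Let $n=N/(Kk)$, which is even. Choose $w\in(r_0,q_0)$ with $\delta$ interior to $I_k(w)$, taking $w=w_*$ in case (b). We claim that $\mathbb P_{r_0,p_0}$ and $\mathbb P_{s_0,q_0}$ can be coupled to agree with probability bounded away from zero. It suffices to show that their ratio is bounded above and below on a set of $\mathbb P_{r_0,p_0}$-probability at least $1/2$.

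In case (b), equation (2) says that the two laws have the same $\eta$. The claim follows from (7), with $L$ large.

In case (a), condition on the regular matrix. Then $\mathbb E\Delta_\ell^2=n\omega(1-\omega)+O(n\nu^2+\nu)$ and $\mathbb E\Delta_\ell^4=O(n^2\nu^2)$. The rows are independent, and so are the columns. Thus $\chi$ has mean $2n+O(n\nu)$ and variance $O(n)$. Since $\nu=O(n^{-1/2})$, we have $\chi=2n+O(\sqrt n)$ with probability at least $3/4$. On this event and $\mathcal E_L$, the right side of (7) is $O(n\eta^2+\eta\sqrt n+1)$ for both laws. This is $O(1)$ because $\eta=O(\nu)$, which proves the claim.

*Two partitions.* Divide the nodes into cells $X_{ab}$ of size $n$, where $a\in[K]$ and $b\in[k]$. On $X_{ab}$, let $\pi=a$. Let $\pi'=b$ there if $a\le k$, and $\pi'=a$ otherwise. Then $M(\pi,\pi')=(k-1)/K$.

Write $d'=d/K=(k\delta+o(1))n$. Choose integers $t_x=x(w)n+O(1)$ and $t_y=y(w)n+O(1)$ such that $k-1$ divides $d'-t_y$. For $a,a'\le k$, let the block of $R$ between $X_{ab}$ and $X_{a'b'}$ be regular, as follows.

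| Cells | Degree | Choice of block |
|---|---|---|
| $a=a'$, $b=b'$ | $d'-(k-1)t_x$ | fixed, symmetric, unit diagonal |
| $a=a'$, $b\ne b'$ | $t_x$ | uniformly random |
| $a\ne a'$, $b=b'$ | $t_y$ | uniformly random |
| $a\ne a'$, $b\ne b'$ | $(d'-t_y)/(k-1)$ | fixed |

Random blocks for distinct unordered pairs of cells are independent. All four degrees lie in $[1,n]$ for large $N$, because $\delta$ is interior to $I_k(w)$ and $1+(k-1)x(w)\le k-1+y(w)$. The diagonal blocks exist because $n$ is even.

Inside each $\mathcal C_a$ with $a>k$, use a fixed $d'$-regular block with unit diagonal. For the remaining blocks, split $d'$ into nearly equal integers $g_0,\dots,g_{k-1}$. When $a\ne a'$ and $\max(a,a')>k$, use a fixed regular block of degree $g_{(a+a'+b+b')\bmod k}$.

Define $R'$ with the same fixed blocks, but exchange the degrees $t_x$ and $t_y$ of the random blocks. Summing degrees shows that $(\pi,R)$ and $(\pi',R')$ are always admissible.

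Outside the random blocks, $\pi$ and $\pi'$ agree on which pairs share a cluster, so the two models have identical edge probabilities there. There are $k^2(k-1)$ random blocks. On each, $\mathcal G$ has law $\mathbb P_{r_0,p_0}$ in one model and $\mathbb P_{s_0,q_0}$ in the other. By independence, the two graphs can be coupled to coincide with probability at least some $2c>0$.

When they coincide, the estimator's output is at distance at least $(k-1)/(2K)$ from $\pi$ or from $\pi'$. One of the two mixtures, and hence one admissible pair, therefore has failure probability at least $c$. Finally, the rows indexed by clusters $k+1,\dots,K$ are fixed and identical in $R$ and $R'$, so disclosing them does not affect the argument. ∎

#### 4.3.3 Proof of Theorem 4.3 and Corollary 4.1

Run Candidates$([N]\setminus Y,1/\ln(N\nu))$. For $v\in Y$, let $m_{vj}=(p+q)/2$ if $R_{vj}=1$, and $m_{vj}=(r+s)/2$ otherwise. Among all classes of all candidates, choose the class $\mathcal D^v$ that maximizes $\sum_{j\in\mathcal D}(A_{vj}-m_{vj})$.

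Each summand has mean in $[c_0\nu/2,\nu]$ if $\pi(j)=\pi(v)$, and in $[-\nu,-c_0\nu/2]$ otherwise. The list is independent of the edges at $v$ and has size $(\ln(N\nu))^{O(1)}$. By Chebyshev's inequality, w.h.p. every score is within $(N\nu)^{3/4}$ of its mean. Lemma 4.1 now gives $|\mathcal D^v\triangle\mathcal C_{\pi(v)}|=o(N)$.

Keep $K-1$ of these sets whose pairwise intersections are smaller than $N/(2K)$. Resolve overlaps arbitrarily and put the remaining nodes in the last class. This proves the theorem.

For the corollary, Bernstein's inequality gives $A(i,\mathcal C_a)=P(i,\mathcal C_a)+o(N\nu)$ for all $i,a$, w.h.p. No node is trimmed, so $\|A-P\|=O(\sqrt{N\nu})$. Suppose that the set $F$ of mislabeled nodes has size $o(N)$. It changes each vote of node $i$ by at most
$$A(i,F)\le p|F|+|((A-P)\mathbf 1_F)_i|.$$
By (1), node $i$ is mislabeled in the next round only if the last term is $\Omega(N\nu)$. There are $O(|F|/(N\nu))$ such nodes. After $\lceil\ln N\rceil$ rounds, none remain. ∎

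## 5 Numerical values

Gupta and Dukkipati (2022a) use the probabilities $(0.4,0.3,0.2,0.1)$ in their experiments. For these values, $w_*=1/4$, $x(w_*)=1/4$ and $y(w_*)=3/4$. The table evaluates Definition 3.1 and involves no simulation.

| $K$ | $\mathcal W_{\rm sparse}$ | $\mathcal W_{\rm dense}$ |
|---|---|---|
| 2 | $[1/4,\,3/4]$ | $[3/8,\,5/8]$ |
| 3 | $[1/6,\,3/4]$ | $[1/4,\,5/8]$ |
| 4 | $[1/8,\,3/4]$ | $[3/16,\,5/8]$ |
| 5 | $[1/10,\,3/4]$ | $[3/16,\,5/8]$ |

The windows need not be connected. As $q_0\downarrow r_0$, each $J_k$ shrinks to $\{1/k\}$, so recovery can be lost and regained $K-1$ times as $d$ increases.

## 6 Conclusion

When the edge probabilities have fixed ratios, almost none of the representation graph is needed to recover the planted fair clusters. Outside an explicit window no individual has to disclose anything, and inside it $K-1$ individuals suffice.

**Limitations.** We do not settle the endpoints of the windows. The lower bound concerns the worst admissible $\mathcal R$, and particular representation graphs inside a window may be easy. Our algorithms also need the model parameters. The windows for unknown parameters, growing $K$, or $q/r\to\infty$ remain to be determined.

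## Supplement: Proof of technical lemmas

### S.1 Proof of Lemma 4.1

Let $P_U$ be the restriction of $P$ to $U$. By (1), $\lambda\asymp n\nu$, so the dimension cap is bounded and the list has the stated size. By Fact 2.1, $\|A'-P_U\|=o(\lambda)$ w.h.p. Since $\|P_U\|_F\le np$, at most $(4np/\lambda)^2$ eigenvalues of $P_U$ exceed $\lambda/4$. By Weyl's inequality, the cap is not exceeded.

Let $f$ be $\mathbf 1_U$ or $\mathbf 1_{\mathcal C_a\cap U}-\mathbf 1_U/K$. The hypothesis and (1) give $\|A'f-\lambda'f\|=o(\lambda\sqrt n)$, with $\lambda'=\lambda+n\mu_-$ in the first case and $\lambda'=\lambda$ in the second. Hence $f$ is within $o(\sqrt n)$ of $\mathcal U$. Each $\mathbf 1_{\mathcal C_a\cap U}$ is therefore within $(\zeta+o(1))\sqrt n$ of a net point $f_a$. Every node mislabeled by this tuple contributes at least $1/2$ to $\sum_a\|f_a-\mathbf 1_{\mathcal C_a\cap U}\|^2$. ∎

### S.2 Proof of Lemma 4.2

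Suppose that $M(\pi,\tau)$ does not tend to zero. Along a subsequence, the matrix with entries $K|\mathcal C_a\cap\mathcal D_b|/N$ converges to a doubly stochastic matrix that is not a permutation matrix. Some column $b$ of the limit has exactly $k\ge2$ positive entries. Let $m\le1/k$ be the smallest of them, and let $X=\mathcal C_a\cap\mathcal D_b$ be its cell.

Both $\mathcal C_a\setminus X$ and $\mathcal D_b\setminus X$ have size $(1-m+o(1))N/K$. Along a further subsequence, the densities of $R$ from $X$ to these two sets converge to $x$ and $y$. By (3),
$$r_0+(p_0-r_0)x=s_0+(q_0-s_0)y=:w.$$
Thus $w\in[r_0,q_0]$, $x=x(w)$ and $y=y(w)$.

Every node of $X$ has $d/K$ representatives in $\mathcal C_a$, of which at most $|X|$ lie in $X$. Averaging over $X$ gives
$$(1-m)x\le\delta\le m+(1-m)x.$$
Apart from $o(N)$ nodes, $\mathcal D_b\setminus X$ lies in $k-1$ clusters, so $(1-m)y\le(k-1)\delta$. Using $m\le1/k$ in these three inequalities yields
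$$\frac{(k-1)x}{k}\le\delta\le\frac{1+(k-1)x}{k},\qquad \frac yk\le\delta.$$
Hence $\delta\in I_k(w)\subseteq\mathcal W_{\rm sparse}$. If (4) holds, then $w=w_*$ and $\delta\in\mathcal W_{\rm dense}$. ∎

### S.3 Proof of Lemma 4.3

We have $t(1-t)-h_+(t)=(t-r)(p-t)$. At $t=P_{ij}$, this vanishes if $\pi(i)=\pi(j)$ and equals $\psi(P_{ij})$ otherwise. Likewise, $t(1-t)-h_-(t)=(t-s)(q-t)$ vanishes between clusters and equals $-\psi(P_{ij})$ inside a cluster. So the first two terms in the lemma are exactly the expectation.

Put $\xi_{ij}=A_{ij}-P_{ij}$. Since $\xi_{ij}^2$ is an affine function of $\xi_{ij}$,
$$Z_i^\pm-\mathbb EZ_i^\pm=\sum_{j\in\Gamma_i^\pm}(2b_i^\pm+O(1))\xi_{ij}+\sum_{j\ne j'\in\Gamma_i^\pm}\xi_{ij}\xi_{ij'},$$
with deterministic coefficients. Each edge appears for at most two values of $i$, and products over distinct pairs of edges are uncorrelated. The sum over $X$ therefore has variance
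$$O(\nu NB^\pm+\nu N^2+\nu^2N^3)=O\!\left(\frac{(B^\pm+\nu^2N^2)^2}{\nu^2N}\right).$$
Chebyshev's inequality finishes the proof. ∎

### S.4 Proof of Lemma 4.4

Denote the entries by $R_{ij}$ and their variances by $v_{ij}$. Attach an angle $\phi_\ell$ to each line, and put $u_{ij}=\phi_i-\phi_j$ for row $i$ and column $j$. One line constraint is redundant, so we fix one angle at zero. Fourier inversion expresses the probability as
$$(2\pi)^{-(2n-1)}\int_{[-\pi,\pi]^{2n-1}}F,\qquad F=\mathbb E\exp\Big(\mathrm i\sum_{ij}u_{ij}(R_{ij}-t/n)\Big).$$

*The Gaussian integral.* Let $\mathbf L$ be the Laplacian of the complete bipartite graph with weights $v_{ij}$. Comparison with unit weights shows that its spectral gap is $\Omega(n)$. Let $1=\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of its normalized adjacency matrix. Then $1-\sigma_2=\Omega(1)$, $\sum\sigma_k=0$ and $\sum\sigma_k^2=O(1)$. Hence $\prod_{k\ge2}(1-\sigma_k)\asymp1$.

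By the matrix-tree theorem, each principal cofactor of $\mathbf L$ equals
$$\frac{\prod_\ell V_\ell}{\sum_\ell V_\ell}\prod_{k\ge2}(1-\sigma_k)\asymp n^{-2}\prod_\ell V_\ell.$$
It therefore suffices to prove that $\int F\asymp Z_0$, where
$$Z_0=\int_{\mathbb R^{2n-1}}\exp\Big(-\frac12\sum v_{ij}u_{ij}^2\Big)=e^{-O(n\ln n)}.$$

Under the corresponding Gaussian measure, $u=(u_{ij})$ is a linear function of a standard Gaussian vector $g$ with $\sum v_{ij}u_{ij}^2=\|g\|^2$. This linear map has norm $O(1)$. If $\sum a_\ell=0$, the spectral gap gives $\operatorname{Var}(\sum a_\ell\phi_\ell)=O(\|a\|^2/n)$. In particular, $\operatorname{Var}u_{ij}=O(1/n)$.

*Near the origin.* The set $\Omega_0=\{\max|u_{ij}|\le n^{-0.45}\}$ has Gaussian probability $1-o(1)$. On it, Taylor expansion gives
$$F=\exp\Big(-\frac12\sum v_{ij}u_{ij}^2+\mathrm iH+Q+o(1)\Big),$$
$$H=\sum_ie_i\phi_i-\sum_je_j\phi_j+\sum a_{ij}u_{ij}^3,\qquad Q=\sum a'_{ij}u_{ij}^4,$$
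where the coefficients $a_{ij},a'_{ij}$ are real and bounded.

Truncating each $u_{ij}$ at $\pm n^{-0.45}$ turns $Q$ into a function of $g$ with mean $m=O(1)$ and Lipschitz constant $O(n^{-0.35})$. By Gaussian concentration,
$$\mathbb E\,|\mathbf 1_{\Omega_0}e^Q-e^m|\to0. \tag{8}$$

The coefficients of the linear part of $H$ sum to zero, so that part has variance $O(\sum e_\ell^2/n)=O(1)$. With derivatives taken in $g$,
$$\|\nabla H\|^2=O\Big(1+\sum u_{ij}^4\Big),\qquad \|\nabla^2H\|=O(\max|u_{ij}|).$$
Thus $\mathbb E\|\nabla H\|^4=O(1)$ and $\mathbb E\|\nabla^2H\|^4=O(n^{-2}\ln^2n)$. Also, $H$ is odd, and its variance is $O(1)$ by the Gaussian Poincaré inequality. It follows that
$$\mathbb Ee^{\mathrm iH}=e^{-\operatorname{Var}H/2}+o(1).$$
This is immediate if $\operatorname{Var}H\le n^{-1/4}$, and it follows from Fact 2.2 otherwise. Together with (8), it gives $\int_{\Omega_0}F=(e^{m-\operatorname{Var}H/2}+o(1))Z_0$.

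*Away from the origin.* Since $|\mathbb Ee^{\mathrm iuR_{ij}}|^2=1-2v_{ij}(1-\cos u)$,
$$|F|\le W:=\exp\Big(-\sum v_{ij}(1-\cos u_{ij})\Big).$$
The argument for (8) also gives $\int_{\Omega_0}W\asymp Z_0$. It remains to show that $\Omega_0$ has probability $1-o(1)$ under the probability density proportional to $W$. By rotation invariance, we may release the fixed angle and measure differences on the circle.

Because $\int W\ge e^{-O(n\ln n)}$, w.h.p. $\sum|u_{ij}|^2=O(n\ln n)$. Averaging over the rows shows that some angle $\phi_*$ then satisfies $\sum_j|\phi_j-\phi_*|^2=O(\ln n)$, where $j$ ranges over the columns.

Condition on any column angles with this property. Each row angle has density proportional to $\exp(\operatorname{Re}(e^{-\mathrm i\phi_i}\alpha_i))$, where
$$\alpha_i=\sum_jv_{ij}e^{\mathrm i\phi_j}=V_ie^{\mathrm i\phi_*}+O(\sqrt{n\ln n}).$$
This density has Gaussian tails on the scale $n^{-1/2}$ around $\arg\alpha_i$. So w.h.p. all row angles lie within $O(\sqrt{\ln n/n})$ of one another. By symmetry, so do all column angles. The bound on $\sum|u_{ij}|^2$ makes at least one $|u_{ij}|$ of this order, and hence all of them. ∎

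### S.5 Proof of Lemma 4.5

Let $\Xi=G-\omega\mathbf 1\mathbf 1^\top$, $\Delta^{\rm r}=\Xi\mathbf 1$ and $\Delta^{\rm c}=\Xi^\top\mathbf 1$. Define $\mathcal E_L$ by the five conditions
$$|\mathbf 1^\top\Xi\mathbf 1|\le Ln,\qquad \Big|\sum_\ell\Delta_\ell^3\Big|\le Ln^2,\qquad \sum_\ell\Delta_\ell^4\le Ln^3,$$
$$\|\Xi\Delta^{\rm c}\|^2+\|\Xi^\top\Delta^{\rm r}\|^2\le Ln^3,\qquad |(\Delta^{\rm r})^\top\Xi\Delta^{\rm c}|\le Ln^2.$$

*Probability of $\mathcal E_L$.* Condition on the regular matrix. The entries of $\Xi$ are then independent and bounded. Each line has $\mathbb E\Delta_\ell=O(1)$, $\mathbb E\Delta_\ell^3=O(n)$ and $\mathbb E\Delta_\ell^{2j}=O(n^j)$ for $j\le3$. Using independence among rows and among columns, the first three conditions each fail with probability $O(1/L)$.

Next, $(\Xi\Delta^{\rm c})_i=\sum_j\Xi_{ij}\Delta^{\rm c}_j$ is a sum of independent terms with mean $O(1)$ and variance $O(n)$. Its second moment is $O(n^2)$. The same holds for the transpose, which handles the fourth condition.

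For the fifth, $\mathbb E[\Delta^{\rm r}_i\Xi_{ij}\Delta^{\rm c}_j]=O(1)$, because the two lines share only one entry. Flipping that entry changes $(\Delta^{\rm r})^\top\Xi\Delta^{\rm c}$ by at most
$$|(\Xi\Delta^{\rm c})_i|+|(\Xi^\top\Delta^{\rm r})_j|+(|\Delta^{\rm r}_i|+2)(|\Delta^{\rm c}_j|+2).$$
This has second moment $O(n^2)$. By the Efron–Stein inequality, $(\Delta^{\rm r})^\top\Xi\Delta^{\rm c}$ has variance $O(n^4)$, and its mean is $O(n^2)$. Hence $\mathcal E_L$ has probability $1-O(1/L)$.

*Bayes' formula.* Let $R$ now have independent Bernoulli$(\rho)$ entries, and generate $G$ from it by the same noise. Then $G$ has law $\mathbb Q$, and we use $\mathbb Q$ for the joint law too. Let $\mathcal B$ be the event that all line sums of $R$ equal $t$. Given $\mathcal B$, the matrix $R$ is uniform, so
$$\frac{\mathbb P_{w_-,w_+}(G)}{\mathbb Q(G)}=\frac{\mathbb Q(\mathcal B\mid G)}{\mathbb Q(\mathcal B)}. \tag{9}$$

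Given $G$, the entries of $R$ are independent. Their means are $\rho w_+/w$ or $\rho(1-\nu w_+)/(1-\omega)$, both bounded away from $0$ and $1$. Every function of $G_{ij}$ is affine in $\Xi_{ij}$. We can thus write the first three conditional cumulants of $R_{ij}$ as
$$\rho+\beta\Xi_{ij},\qquad v+v'\Xi_{ij},\qquad \kappa+\kappa'\Xi_{ij},$$
with bounded coefficients. Computing $\operatorname{Cov}(R_{ij},G_{ij})$ and using the law of total variance gives
$$\beta^2\omega(1-\omega)=\eta\rho(1-\rho),\qquad v=\rho(1-\rho)(1-\eta)\asymp1.$$

*Tilting.* Fix $G\in\mathcal E_L$, and let constants depend on $L$. Put $\theta_\ell=-\beta\Delta_\ell/(nv)$ and $u_{ij}=\theta^{\rm r}_i+\theta^{\rm c}_j$. The definition of $\mathcal E_L$ gives:

- $\sum_i\theta^{\rm r}_i$, $\sum_j\theta^{\rm c}_j$, $\sum\theta_\ell^2$, $\sum\Delta_\ell\theta_\ell^2$, $\sum\Delta_\ell\theta_\ell^3$ and $(\theta^{\rm r})^\top\Xi\theta^{\rm c}$ are $O(1)$;
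- $\sum\theta_\ell^3$ and $\sum\theta_\ell^4$ are $O(1/n)$, so $\max|\theta_\ell|=O(n^{-1/4})$;
- $\|\Xi\theta^{\rm c}\|^2$ and $\|\Xi^\top\theta^{\rm r}\|^2$ are $O(n)$.

Expanding the powers of $u_{ij}$, we obtain
$$\sum\Xi_{ij}u_{ij}=\sum\Delta_\ell\theta_\ell,\qquad \sum u_{ij}^2=n\sum\theta_\ell^2+O(1),$$
while $\sum\Xi_{ij}u_{ij}^2$, $\sum u_{ij}^3$, $\sum\Xi_{ij}u_{ij}^3$ and $\sum u_{ij}^4$ are all $O(1)$. The mixed terms in $\sum\Xi_{ij}u_{ij}^3$ are bounded by Cauchy–Schwarz, as in
$$\Big|\sum_i(\theta^{\rm r}_i)^2(\Xi\theta^{\rm c})_i\Big|\le\Big(\sum\theta_\ell^4\Big)^{1/2}\|\Xi\theta^{\rm c}\|=O(1).$$

Let $\widetilde{\mathbb Q}$ be the conditional law of $R$ given $G$, tilted by $\exp(\sum u_{ij}R_{ij})$. This factor is constant on $\mathcal B$. Therefore $\mathbb Q(\mathcal B\mid G)=e^\Lambda\,\widetilde{\mathbb Q}(\mathcal B)$, where
$$\Lambda=\sum_{ij}\ln\mathbb E_{\mathbb Q}\big[e^{u_{ij}(R_{ij}-\rho)}\mid G\big]-(t-\rho n)\sum_\ell\theta_\ell.$$
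A third-order cumulant expansion, with remainder $O(\sum u_{ij}^4)$, gives
$$\Lambda=\beta\sum\Delta_\ell\theta_\ell+\frac{nv}{2}\sum\theta_\ell^2+O(1)=-\frac{\eta\,\chi(G)}{2(1-\eta)}+O(1). \tag{10}$$

*The local probability.* Under $\widetilde{\mathbb Q}$, the mean and variance of $R_{ij}$ are
$$\rho+\beta\Xi_{ij}+(v+v'\Xi_{ij})u_{ij}+O(u_{ij}^2),\qquad v+v'\Xi_{ij}+(\kappa+\kappa'\Xi_{ij})u_{ij}+O(u_{ij}^2).$$
Sum along a line and use $\beta\Delta_\ell+nv\theta_\ell=0$. The line sum has mean $t+e_\ell$ and variance
$$V_\ell=nv+(v'-\kappa\beta/v)\Delta_\ell+e'_\ell.$$
For row $i$, both errors are $O(1+|(\Xi\theta^{\rm c})_i|+(\Delta^{\rm r}_i)^2/n)$, and similarly for columns. Hence $\sum(e_\ell^2+e_\ell'^2)=O(n)$ and $\max|V_\ell-nv|=O(n^{3/4})$. It follows that
$$\sum_\ell\ln\frac{V_\ell}{nv}=O\!\left(\frac{|\sum\Delta_\ell|+\sum|e'_\ell|}{n}+\frac{\sum(\Delta_\ell^2+e_\ell'^2)}{n^2}\right)=O(1).$$

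Applying Lemma 4.4 to both laws gives
$$\widetilde{\mathbb Q}(\mathcal B)\asymp n(2\pi nv)^{-n},\qquad \mathbb Q(\mathcal B)\asymp n\big(2\pi n\rho(1-\rho)\big)^{-n}.$$
Their ratio is of order $(1-\eta)^{-n}$. Combining this with (9) and (10) proves (7). ∎
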